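\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\dpath}{d_{\mathrm{path}}}

\title{A sharp low-degree threshold for sparse block models\\ with many communities and no symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
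We consider sparse stochastic block models in which the number of communities, their sizes and their connection probabilities may all depend on the number of vertices $n$. Chin, Mossel, Sohn and Wein (2025) found that the Kesten--Stigum (KS) bound ceases to be the computational threshold in the symmetric model with more than $\sqrt n$ communities. We determine what replaces it, in the low-degree framework, without assuming any symmetry. We require that all communities have the same constant expected degree $d$, that their expected sizes are at least $n^{\eps}$, and that all edge probabilities are at least $\eps d/n$. The task is to tell some two communities apart with constant advantage, given a bounded number of labelled vertices.

We define an explicit threshold $d_*(D)$ by optimizing a ratio of first moments over graphs with at most $D$ edges. If $d\le d_*(D)/(1+\eps)$ and $D$ is at most a small power of $n$, then all polynomials of degree $D$ fail. If $d\ge(1+\eps)d_*(D)$ and $D=O(\log n)$, then a polynomial of degree $D$ succeeds, and so does a polynomial-time algorithm.

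We then evaluate the threshold. For $n^{o(1)}$ communities of possibly very different sizes, it is the smaller of the KS bound and $n^{1/\tmix}$, where $\tmix$ is the uniform mixing time of the chain on the communities. For order $n^\chi$ equal communities and second eigenvalue at most $\lambda$, its least possible value is $\lambda^{-\min\{2,\,2/(3\chi),\,2(1-\chi)/\chi\}}$ up to an absolute constant factor.
\end{abstract}

\section{Introduction}

In the \emph{stochastic block model}, each vertex of a random graph carries a hidden label, and the probability of an edge depends on the labels of its endpoints. In the sparse regime the model is described by the average degree $d$ and by the Markov chain that gives the label of a neighbor from the label of a vertex. Let $\lambda$ be the second largest absolute eigenvalue of this chain.

For a fixed number $q$ of communities, Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ} predicted that efficient recovery becomes possible exactly at the \emph{Kesten--Stigum (KS) bound} $d\lambda^2=1$. Algorithms above the bound were found in~\cite{Mas,MNS,BLM,AS}. Below it, Sohn and Wein~\cite{SW} proved that low-degree polynomials fail. This theory is not confined to symmetric models: one formula covers general community sizes and connection probabilities.

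Chin, Mossel, Sohn and Wein~\cite{CMSW} showed that the formula breaks down when $q$ grows. They studied the \emph{symmetric} model, which has $q=n^\chi$ equal communities and only two edge probabilities. For $\chi<1/2$ they proved that the KS bound is still the low-degree threshold. For $\chi>1/2$ they gave an efficient algorithm when $d\lambda^{1/\chi}>C(\log d)^2$, and asked for a matching lower bound. Carpentier, Giraud and Verzelen~\cite{CGV1,CGV2} confirmed this new threshold up to logarithmic factors and extended it to denser graphs. These results concern one family of connection probabilities, and they leave open the general question.
\begin{quotation}
\centering\emph{What takes the place of the KS bound in a general sparse block model whose communities vary with $n$?}
\end{quotation}

We answer this question in the low-degree framework, for models with equal expected degrees and a constant level of background noise. Attach a small graph to a few vertices with prescribed labels, and consider its signed and unsigned counts. The threshold is the point at which the squared mean of some signed count reaches the mean of the corresponding unsigned count. The KS bound arises from very long paths, and the threshold of~\cite{CMSW} from paths of length about $\log_d n$. We prove that paths are optimal whenever $q=n^{o(1)}$, and that they are not optimal in general.

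\subsection{Main results}

Let $P$ be a Markov chain on $[q]$, reversible with respect to a positive probability vector $\pi$. Put
\[
W_\ell(x,y)=\frac{P^\ell(x,y)}{\pi(y)},\qquad K_\ell=W_\ell-1,\qquad W=W_1,\qquad K=K_1 .
\]
The labels $\sigma_1,\dots,\sigma_n$ are i.i.d.\ with law $\pi$. Given the labels, the edge indicators $Y_{uv}$ are independent with means $\frac dn W(\sigma_u,\sigma_v)$. Every block model whose communities have equal expected degrees has this form. We write $\lambda(P)$ for the second largest absolute eigenvalue of $P$. The symmetric model is $P(x,y)=\lambda\one\{x=y\}+(1-\lambda)/q$.

All of $q,\pi,P$ may depend on $n$, and they are known to the algorithm. For $\eps\in(0,1)$ we call the model \emph{$\eps$-admissible} if
\[
\min_{x,y}W(x,y)\ge\eps\qquad\text{and}\qquad \pi_{\min}:=\min_x\pi(x)\ge n^{-1+\eps}.
\]
The symmetric model with fixed $\chi,\lambda\in(0,1)$ is admissible. Asymptotic statements are for all sufficiently large $n$.

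\begin{definition}\label{def:motif}
A \emph{motif} is a finite connected simple graph $H$ with at least one leaf. Let $e(H)$ be its number of edges, $v(H)$ its number of non-leaf vertices, and $r(H)=e(H)-v(H)$. Give the leaves fixed labels $x$, and give the other vertices i.i.d.\ labels with law $\pi$. Define
\[
t(H|x)=\E\prod_{uv\in H}W(\sigma_u,\sigma_v),\qquad
\tau(H|x)=\E\prod_{uv\in H}K(\sigma_u,\sigma_v),\qquad
N(H)=\frac{d^{e(H)}}{n^{r(H)}} .
\]
The \emph{signal-to-noise ratio} of $H$ and the \emph{motif threshold} are
\[
\SNR(H)=\max_x N(H)\frac{\tau(H|x)^2}{t(H|x)},\qquad
d_*(D)=\min_{H,x:\ e(H)\le D}\left(\frac{n^{r(H)}\,t(H|x)}{\tau(H|x)^2}\right)^{1/e(H)} .
\]
\end{definition}

Thus $d_*(D)$ is the least $d$ at which some motif with at most $D$ edges has $\SNR\ge1$. To leading order, $Nt$ is the expected number of embeddings of $H$ with given leaves, and $N\tau$ is the mean of the corresponding signed count.

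\subsubsection{Achievability of efficient recovery}

A general model may contain just one small community that can be found. We therefore follow Abbe and Sandon~\cite{AS} in asking only that some two communities be separated. To break any symmetry among the labels we allow a bounded number of labelled vertices, which we call \emph{anchors}. They play the part of the community representatives in~\cite{CMSW}.

\begin{definition}\label{def:rec}
An algorithm that receives the graph and $k$ distinguished vertices, and outputs $S\subseteq[n]$, achieves \emph{$\delta$-separation with $k$ anchors} if there are $z\in[q]^k$ and $y,y'\in[q]$ with the following property. Conditionally on the distinguished vertices having labels $z$, every other vertex $u$ satisfies
\[
\PP(u\in S\mid\sigma_u=y)-\PP(u\in S\mid\sigma_u=y')\ge\delta .
\]
\end{definition}

We measure polynomials by the analogous quantity. For $x\in[q]^k$, let $\E_x$ denote expectation given $(\sigma_1,\dots,\sigma_k)=x$, and set
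\[
\Adv_{D,k}=\max_{x,x'\in[q]^k}\ \sup_{\deg f\le D}\ \frac{|\E_xf(Y)-\E_{x'}f(Y)|}{\sqrt{\E_xf(Y)^2+\E_{x'}f(Y)^2}} .
\]

\begin{theorem}\label{thm:alg}
Fix $\eps\in(0,1)$, $d>1$ and $A>0$. There are $\delta,C>0$ such that the following holds for every $\eps$-admissible model. If $D\le A\log n$ and $d\ge(1+\eps)d_*(D)$, then an algorithm running in time $n^C$ achieves $\delta$-separation with at most $C$ anchors. Moreover, $\Adv_{D,k}\ge\delta$ for some $k\le C$.

Without anchors, one can compute in polynomial time a list of sets which, with probability at least $\delta/3$, contains a set $S$ with
\[
\frac{|S\cap V_y|}{|V_y|}-\frac{|S\cap V_{y'}|}{|V_{y'}|}\ge\frac\delta2,\qquad\text{where } V_y=\{u:\sigma_u=y\}.
\]
\end{theorem}

The last assertion is not vacuous. Communities have polynomial size, so a polynomially long list chosen independently of the labels contains such a set with probability $o(1)$. Running times count arithmetic operations.

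\subsubsection{Low-degree hardness of recovery}

Failure of polynomials of logarithmic degree is a standard form of evidence that a statistical problem has no polynomial-time algorithm~\cite{HS,ScW,SW}. It is not a proof of this, and our hardness results are statements about polynomials only.

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1)$ and $d>1$. There is $c>0$ such that the following holds for every $\eps$-admissible model. If $D,k\le n^c$ and $d\le d_*(D)/(1+\eps)$, then $\Adv_{D,k}\le n^{-c}$.
\end{theorem}

The bound allows polynomially many anchors. It also controls the low-degree correlation used in~\cite{SW,CMSW}. Indeed, averaging over independent $x,x'$ gives $\operatorname{Var}(\E[f\mid\sigma_1,\sigma_2])\le\Adv_{D,2}^2\,\E f^2$. Hence $f$ has correlation at most $\Adv_{D,2}$ with every centered function of $(\sigma_1,\sigma_2)$.

\subsubsection{Phase transition at the motif threshold}

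The two theorems combine to give a sharp transition.

\begin{corollary}\label{cor:sharp}
Consider a sequence of $\eps$-admissible models for which $\lim_n d_*(A\log n)$ exists in $[1,\infty]$ for every positive integer $A$. Let $d_c=\lim_{A\to\infty}\lim_n d_*(A\log n)$, and fix $d>1$.
\begin{enumerate}
\item If $d>d_c$, a polynomial-time algorithm achieves $\Omega(1)$-separation with $O(1)$ anchors, and $\Adv_{D,k}=\Omega(1)$ for some $D=O(\log n)$ and $k=O(1)$.
\item If $d<d_c$, then $\Adv_{D,k}\le n^{-\Omega(1)}$ whenever $D=O(\log n)$ and $k=n^{o(1)}$.
\end{enumerate}
\end{corollary}

The limits always exist along a subsequence. The same formula also locates the low-degree threshold in denser graphs, up to a factor polynomial in $D$ and $k$. In the next theorem $d$ may grow with $n$, and there is no condition on $\pi$.

\begin{theorem}\label{thm:dense}
Suppose that $W\ge\eps$ and that all edge probabilities are at most $1/2$.
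\begin{enumerate}
\item If $D\le\sqrt n/3$ and $d\ge4\eps^{-2}D^4d_*(D)$, then $\Adv_{D,k}\ge\delta(\eps)>0$ for some $k\le D+1$.
\item For all $D$ and $k$ we have $\Adv_{D,k}^2\le16(k+D)^{15}\,d/d_*(D)$.
\end{enumerate}
\end{theorem}

\subsubsection{Explicit thresholds}

Call a sequence of models \emph{easy} at $d$ if the conclusions of Theorem~\ref{thm:alg} hold for some constants and some $D=O(\log n)$. Call it \emph{hard} at $d$ if, for some $c>0$, we have $\Adv_{D,k}\le n^{-c}$ for all $D,k\le n^c$. Let $\tmix$ be the least even $\ell\ge2$ with $\max W_\ell\le2$, and put
\[
\dpath=\min\big\{\lambda(P)^{-2},\ n^{1/\tmix}\big\}.
\]

\begin{theorem}\label{thm:mix}
Fix $\eps\in(0,1)$ and $d>1$, and consider $\eps$-admissible models.
\begin{enumerate}
\item If $d\ge(1+\eps)\dpath$, the models are easy.
\item If $d\le\dpath/(1+\eps)$ and $q=n^{o(1)}$, the models are hard.
\item The symmetric model with $q=\lfloor n^\chi\rfloor$ and fixed $\chi,\lambda\in(0,1)$ has $\dpath\to\lambda^{-\min\{2,1/\chi\}}$. It too is hard if $d\le\dpath/(1+\eps)$.
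\end{enumerate}
\end{theorem}

The inequality $d>n^{1/\tmix}$ says that $\tmix>\log_dn$. So in these models the KS bound can be crossed when the labels take longer to mix than the typical distance in the graph, and for low-degree polynomials there is no other way to cross it. Part~3 supplies the lower bound requested in~\cite{CMSW}, with no logarithmic loss.

With polynomially many communities, motifs other than paths can do better. The last theorem determines how much better. Define
\[
\kappa(\chi)=\min\left\{2,\ \frac{2}{3\chi},\ \frac{2(1-\chi)}{\chi}\right\}.
\]

\begin{theorem}\label{thm:env}
Fix $\chi,\lambda\in(0,1)$ and $d>1$.
\begin{enumerate}
\item If $d\lambda^{\kappa(\chi)}<1$, then for each fixed $\eps$, every sequence of $\eps$-admissible models with $\pi_{\min}\ge n^{-\chi}$ and $\lambda(P)\le\lambda$ is hard.
\item There is an admissible sequence with uniform $\pi$, with $\Omega(n^\chi)\le q\le n^\chi$ and with $\lambda(P)\le\lambda$, that is easy whenever $d\lambda^{\kappa(\chi)}\ge21$.
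\end{enumerate}
\end{theorem}

For $\chi>1/3$ and small $\lambda$, the models in part~2 are easy far below $\dpath$. For $\chi>2/3$ and small $\lambda$, they are easy even at some degrees with $d\lambda<1$.

\subsection{Proof techniques}

Both directions rest on one observation. Reveal the labels on part of a motif and delete some edges between revealed vertices. What remains splits into smaller motifs, whose leaves are the revealed vertices. Since $\SNR$ is a maximum over leaf labels, it bounds the square of the signed mean of the remainder by its unsigned mean, whatever labels were revealed. Unsigned means can then be recombined by the tower property. This is why we allow arbitrarily many leaves, although we want to classify only one vertex.

For the algorithm, the observation bounds each term in the second moment of a signed count by the $\SNR$ of a smaller motif. We count a motif that is minimal among those whose $\SNR$ exceeds a suitable benchmark. The benchmark is designed so that only overlaps next to the leaves contribute, and these form a geometric series. The count is evaluated by color coding~\cite{AYZ}, as was done for paths by Hopkins and Steurer~\cite{HS}.

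For hardness we use the dual certificate method of Sohn and Wein~\cite{SW}. Our certificate is the analogue for this problem of the recursively defined one in~\cite{SW,CMSW}. We write it as the M\"obius transform of a posterior mean. The same observation then bounds every off-diagonal term of the recursion, without any computation specific to the model.

To prove that paths are optimal for $q=n^{o(1)}$, we split a motif into a dense part and a sparse part by an augmenting-path argument. We bound each part using potentials built from return probabilities. Theorem~\ref{thm:env}(1) uses an operator-norm bound for graph sums in the manner of Mingo and Speicher~\cite{MS}.

\subsection{Discussion and future directions}

The closest earlier work is~\cite{SW,CMSW,CGV1,CGV2}. Sohn and Wein treat general connection probabilities with fixed $q$, and the other three papers treat the symmetric model with growing $q$. In particular, \cite{CGV1} builds an almost orthonormal basis of signed motif counts for the symmetric model, and reads off the best motifs from a ratio similar to our $\SNR$. That analysis loses logarithmic factors in the signal strength, so it does not locate the transition at constant degree. Ding, Hua, Slot and Steurer~\cite{DHSS} obtain hardness below the KS bound for symmetric models with $q=n^{o(1)}$, assuming a low-degree conjecture.

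The quantity $\Adv_{D,k}$ compares two planted distributions. Sharp low-degree thresholds for such comparisons were obtained in other models by Skeja, Guti\'errez Espinoza, Skerman and Wein~\cite{SGSW}. Counting subgraphs with pinned leaves goes back at least to the log-density method of Bhaskara et al.~\cite{BCCFV}. Bangachev and Bresler~\cite{BB} study which signed counts best distinguish a dense block model from an Erd\H{o}s--R\'enyi graph.

Separation is a weaker goal than the constant alignment achieved in~\cite{CMSW}, so Theorem~\ref{thm:alg} does not subsume their algorithmic result. Our threshold marks the first point at which some community can be found. Classifying a constant fraction of all vertices in a general model may require a larger degree. We also do not treat models with zero connection probabilities.

In the cases of Theorem~\ref{thm:mix}(2,3), the degree needed jumps from $O(\log n)$ to $n^{\Omega(1)}$ at the threshold. We have not proved such a jump for all admissible models.

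\begin{question}
For admissible models with bounded $d_*(n^c)$, is $d_*(A\log n)\le(1+o_A(1))\,d_*(n^c)$ as $A\to\infty$? Or does some sparse block model have a phase of intermediate complexity?
\end{question}

\subsection*{Organization}

Section~\ref{sec:alg} proves Theorem~\ref{thm:alg} and Theorem~\ref{thm:dense}(1). Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and Theorem~\ref{thm:dense}(2). Theorems~\ref{thm:mix} and~\ref{thm:env} are proved in Sections~\ref{sec:mix} and~\ref{sec:env}.

\section{Achievability of efficient recovery}\label{sec:alg}

We first collect some facts about motifs. We then bound the second moment of a signed count, choose the motif, and describe the algorithm.

\subsection{Rooted graphs and threads}\label{sec:prelim}

A \emph{rooted graph} $F$ is a graph with a set of roots, such that every component contains a root and every non-root has degree at least $2$. We define $e,v,r,N,t,\tau$ and $\SNR$ as in Definition~\ref{def:motif}, with roots in place of leaves. A graph with no edges has $\SNR=1$.

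Replacing each root of degree $j$ by $j$ leaves with the same label turns $F$ into a disjoint union of motifs $H_i$, which we call its \emph{pieces}. The quantities $e,v,r$ add over the pieces, and $N,t,\tau$ multiply. Therefore
\begin{equation}\label{eq:mult}
\SNR(F)\le\prod_i\SNR(H_i).
\end{equation}

A \emph{branch vertex} of a motif is a vertex of degree at least $3$. The edges of a motif are partitioned into \emph{threads}. A thread is a path, possibly closed, whose ends are leaves or branch vertices and whose interior vertices have degree $2$. Suppose that there are $m$ threads, $b$ branch vertices and $k$ leaves. Then $m-b=r$ and $2m\ge3b+k$, so
\begin{equation}\label{eq:threads}
r\ge1,\qquad b+k\le2r,\qquad m\le3r .
\end{equation}
Integrating out the interior of a thread of length $\ell$ produces the kernel $W_\ell$ in $t$, and the kernel $K_\ell$ in $\tau$.

\begin{lemma}\label{lem:crude}
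In an $\eps$-admissible model, every motif and leaf labelling satisfy
\begin{equation}\label{eq:basic}
\eps^{3r}\max\{1,|\tau|\}\le t\le\pi_{\min}^{-r}.
\end{equation}
Consequently, once $n$ is large in terms of $\eps$,
\begin{equation}\label{eq:crude}
\SNR(H)\le d^{e(H)}n^{-\eps r(H)/2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $W_\ell\ge\eps$, and hence $|K_\ell|\le W_\ell/\eps$. Applying these to each thread gives the lower bound on $t$. For the upper bound, take a spanning forest in which each tree contains exactly one leaf of $H$. It omits $r$ edges, on each of which $W\le1/\pi_{\min}$, and the product over the forest has mean $1$. Finally, $\tau^2/t\le\eps^{-6r}t\le(\eps^{-6}n^{1-\eps})^r$.
\end{proof}

\subsection{Moments of signed counts}

In this subsection we assume only that $W\ge\eps$. Let $H$ be a motif with leaves $1,\dots,k$. An \emph{embedding} is an injection $\phi:V(H)\to[n]$ that fixes the leaves. Put
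\[
X_\phi=\prod_{uv\in H}\Big(Y_{\phi(u)\phi(v)}-\frac dn\Big),\qquad f_H=\sum_\phi X_\phi .
\]
Writing $(n-k)_v$ for the falling factorial, we have
\begin{equation}\label{eq:mean}
\E_xf_H=(n-k)_{v}\,(d/n)^{e}\,\tau(H|x).
\end{equation}

An \emph{overlap} is a pair $(U,J)$, where $U$ is a set of non-leaf vertices of $H$ and $J$ is a set of edges with both ends in $U\cup[k]$. Let $H_{U,J}$ be the rooted graph with edges $E(H)\setminus J$ and roots $U\cup[k]$. Let $\emb(U,J)$ count the injections $U\cup[k]\to V(H)$ that fix the leaves and map $J$ into $E(H)$. With $\zeta=1+d/(\eps n)$, define
\[
\Sigma(H)=\sum_{(U,J)}\zeta^{|J|}\,\emb(U,J)\,\SNR(H_{U,J}).
\]

\begin{lemma}\label{lem:second}
For every $x\in[q]^k$ we have $\sum_{\phi,\phi'}|\E_xX_\phi X_{\phi'}|\le N(H)\,t(H|x)\,\Sigma(H)$.
\end{lemma}

\begin{proof}
Pull back the common non-leaf vertices and the common edges of the two images by $\phi$ and by $\phi'$. This gives overlaps $(U,J)$ and $(U',J')$ and an isomorphism between them. At most $n^{2v-|U|}$ pairs $(\phi,\phi')$ produce given such data.

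Given the labels, an edge used once contributes $\frac dnK$. An edge used twice contributes a number between $0$ and $\frac dn(W+\frac dn)\le\zeta\frac dnW$. Condition on the labels of the common vertices. The other labels in the two copies are independent. So the pairs with the given data contribute at most
\[
\zeta^{|J|}\,n^{2v-|U|}\Big(\frac dn\Big)^{2e-|J|}\,
\E_x\Big[\prod_{uv\in J}W(\sigma_u,\sigma_v)\cdot|\tau(H_{U,J}|\sigma)|\,|\tau(H_{U',J'}|\sigma)|\Big].
\]
The factor in front of the expectation equals $\zeta^{|J|}N(H)N(H_{U,J})$. Use $2|\tau\tau'|\le\tau^2+\tau'^2$. By the symmetry between the two copies, in the sum over all data we may replace $|\tau\tau'|$ by $\tau(H_{U,J}|\sigma)^2$. Now
\[
N(H_{U,J})\,\tau(H_{U,J}|\sigma)^2\le\SNR(H_{U,J})\,t(H_{U,J}|\sigma),
\qquad
\E_x\Big[\prod_{J}W\cdot t(H_{U,J}|\sigma)\Big]=t(H|x).
\]
Each $(U,J)$ occurs in at most $\emb(U,J)$ of the data, which completes the proof.
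\end{proof}

\begin{lemma}\label{lem:two}
Suppose that $e(H)\le\sqrt n/3$ and $\Sigma(H)\le B\,\SNR(H)$. Then there are $x,x'\in[q]^k$, differing only at leaf $1$, such that $\mu=\E_xf_H\ne0$, $\E_{x'}f_H/\mu\le1/2$, and
\[
\sum_{\phi,\phi'}|\E_zX_\phi X_{\phi'}|\le36B\eps^{-2}\mu^2\qquad\text{for }z\in\{x,x'\}.
\]
In particular, $\Adv_{e(H),k}\ge\eps/(17\sqrt B)$.
\end{lemma}

\begin{proof}
Note that $\Sigma(H)\ge1$, so $\SNR(H)>0$. Let $x$ attain the maximum in $\SNR(H)$, and let $x^y$ be $x$ with its first label replaced by $y$. Put
\[
R(y)=\frac{\tau(H|x^y)}{\tau(H|x)},\qquad T(y)=\frac{t(H|x^y)}{t(H|x)} .
\]
By the choice of $x$ we have $R^2\le T$. Averaging over $y\sim\pi$ turns the factor on the edge at leaf $1$ into $0$ in $\tau$, and into $1\le W/\eps$ in $t$. Hence $\E R=0$ and $\E T\le1/\eps$, so some $y$ has $R(y)+\eps T(y)/2\le1/2$. For this $y$ we have $R\le1/2$. Since $R\ge-\sqrt T$, we also have $T\le9/\eps^2$. Take $x'=x^y$.

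By Lemma~\ref{lem:second}, both sums are at most $9B\eps^{-2}N(H)^2\tau(H|x)^2$. Finally $(n-k)_v\ge n^v(1-2e^2/n)\ge n^v/2$, so $|\mu|\ge N(H)|\tau(H|x)|/2$ by~\eqref{eq:mean}.
\end{proof}

\subsection{Choosing the motif}

\begin{proposition}\label{prop:choose}
Under the hypotheses of Theorem~\ref{thm:alg}, there is a motif $H$ with $e(H)\le D$, $r(H)=O(1)$ and $\Sigma(H)=O(\SNR(H))$. It can be found in polynomial time. The implied constants depend only on $\eps,d,A$.
\end{proposition}

\begin{proof}
Give a thread the weight $2j-1$ if $j$ of its two ends are at branch vertices. Let $g(H)$ be the total weight of the threads of $H$, and extend $g$ to rooted graphs by adding over pieces. A motif has $-1\le g\le9r$. Fix $0<\gamma\le\eps/4$ with $d^{18\gamma/\eps}\le(1+\eps)^{1/2}$, and define the benchmark
\[
\Theta(F)=(1+\eps)^{e(F)/2}\,n^{\gamma g(F)} .
\]
It multiplies over pieces. Call a motif \emph{strong} if it has at most $D$ edges and $\SNR\ge\Theta$.

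\emph{Strong motifs exist.} The motif attaining $d_*(D)$ has $\SNR\ge(1+\eps)^e$. By~\eqref{eq:crude} it satisfies $n^{\eps r/2}\le d^e$. Hence $n^{\gamma g}\le d^{18\gamma e/\eps}\le(1+\eps)^{e/2}$, and it is strong.

Every strong motif has $\SNR\ge n^{-\gamma}$, so~\eqref{eq:crude} gives
\begin{equation}\label{eq:long}
n^{\eps r/4}\le d^{e}\le d^{A\log n}.
\end{equation}
Thus it has $r=O(1)$, and boundedly many threads, leaves and branch vertices. There are $D^{O(1)}$ such motifs up to isomorphism. The $\SNR$ of each can be computed in polynomial time by enumerating the labels of its leaves and branch vertices. Let $H$ be a strong motif that minimizes $e(H)+v(H)$.

\emph{The effect of an overlap.} Let $p=p(U,J)$ be the number of branch vertices in $U$, plus the number of components of the graph $(U\cup[k],J)$ that lie in the interior of a thread. We claim that
\begin{equation}\label{eq:gain}
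\SNR(H_{U,J})\le\SNR(H)\,(1+\eps)^{-|J|/4}\,n^{-\gamma p}.
\end{equation}
This is an equality when $U=J=\emptyset$. Otherwise every piece of $H_{U,J}$ has smaller $e+v$ than $H$, so no piece is strong. Then $\SNR(H_{U,J})\le\Theta(H_{U,J})$ by~\eqref{eq:mult}. Since $\Theta(H)\le\SNR(H)$, it suffices to show that $g(H_{U,J})\le g(H)-p$.

Consider a thread with $i$ interior components, and with $j'$ of its ends at branch vertices that belong to $U$. If it is not contained in $J$, it breaks into $i+1$ threads of $H_{U,J}$, and its weight drops by $i+2j'$. If it is contained in $J$, it disappears and its weight drops by $2j'-1$. This is at least $j'$ unless both of its ends are leaves. Summing over threads proves the claim, except when $H$ is a path and $J=E(H)$.

In that case $p=0$ and $\SNR(H_{U,J})=1$. By~\eqref{eq:long}, $n^\gamma\le d^{4\gamma e/\eps}\le(1+\eps)^{e/4}$. So $\SNR(H)\ge\Theta(H)\ge(1+\eps)^{e/4}$, and~\eqref{eq:gain} again holds.

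\emph{Summing over overlaps.} We have $\zeta^{|J|}\le\zeta^D\le2$. An overlap with $p=0$ consists of initial segments of the threads at the $k$ leaves, and has $\emb=1$. These overlaps contribute at most $2\big(\sum_{j\ge0}(1+\eps)^{-j/4}\big)^k\SNR(H)$ to $\Sigma(H)$.

Now let $p\ge1$. An overlap is specified by its branch vertices, the lengths of its segments at the ends of each thread, and the endpoints of its interior components. So there are $(2D)^{O(p)}$ overlaps with this value of $p$. Each has at most $k+p$ components. Once the image of one vertex is chosen, a component can be embedded in $H$ in $O(1)$ ways. This is because it has a spanning tree with $O(1)$ leaves, and $H$ has $O(1)$ paths of a given length from a given vertex. Hence $\emb\le(2D)^{O(p)}$. These overlaps contribute at most $\sum_{p\ge1}(2D)^{O(p)}n^{-\gamma p}\,\SNR(H)=o(\SNR(H))$.
\end{proof}

\subsection{The algorithm -- Theorem~\ref{thm:alg}}

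Take $H$ from Proposition~\ref{prop:choose}, and take $x,x',\mu$ from Lemma~\ref{lem:two}. Put $C_1=72B\eps^{-2}$ and $\varpi=v!/v^v\ge\exp(-v)$, where $v=v(H)$. There are $k-1$ anchors, with labels $x_2,\dots,x_k$. For each other vertex $u$, the algorithm does the following.
\begin{enumerate}
\item Place leaf $1$ at $u$ and the other leaves at the anchors.
\item Draw $\lceil1/\varpi\rceil$ independent uniform colorings of $[n]$ with $v$ colors. For each one, sum $X_\phi/\varpi$ over the embeddings whose non-leaf vertices receive distinct colors. Let $\hat f$ be the average of these sums.
\item Truncate $\hat f/(8C_1\mu)$ to $[-1,1]$, obtaining $Z$. Put $u$ in $S$ with probability $(1+Z)/2$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
To carry out Step~2, enumerate the images of the $O(1)$ branch vertices. Then traverse the threads by dynamic programming, recording the current vertex and the set of colors used. This takes time $2^{O(D)}n^{O(1)}=n^{O(1)}$.

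We can write $\hat f=\sum_\phi\xi_\phi X_\phi$, where the $\xi_\phi\ge0$ are independent of the graph, $\E\xi_\phi=1$ and $\E\xi_\phi^2\le2$. By Lemma~\ref{lem:two}, $\hat f/\mu$ has mean $1$ under $x$, mean at most $1/2$ under $x'$, and second moment at most $C_1$ under both. Truncating it at $\pm8C_1$ changes each mean by at most $1/8$. The algorithm therefore achieves $\delta$-separation of $y=x_1$ and $y'=x_1'$ with $\delta=1/(64C_1)$. The bound on $\Adv_{D,k}$ is part of Lemma~\ref{lem:two}.

For the list, run the algorithm with every $(k-1)$-tuple of distinct vertices as anchors. Let $\mathcal E$ be the event that some output has the stated property. Condition on one given tuple having the correct labels. Since $n\pi_{\min}\ge n^\eps$, we have $|V_y|/(n\pi(y))\to1$ in $L^1$, and likewise for $y'$. So for this tuple the difference of the two fractions has mean at least $\delta-o(1)$. The difference is at most $1$, so $\mathcal E$ has conditional probability at least $\delta/2-o(1)$.

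Averaging over tuples gives $\E[\one_{\mathcal E}\,\nu]\ge\delta/2-o(1)$, where $\nu$ is the number of correctly labelled tuples divided by its mean. As $\nu\to1$ in $L^1$, we conclude that $\PP(\mathcal E)\ge\delta/3$.
\end{proof}

\subsection{Denser graphs -- Theorem~\ref{thm:dense}(1)}

\begin{proof}[Proof of Theorem~\ref{thm:dense}(1)]
Let $M=2D^2/\eps$, and use the benchmark $\Theta(F)=M^{e(F)+v(F)}$. The motif attaining $d_*(D)$ has $\SNR\ge M^{2e}\ge\Theta$. Among motifs with at most $D$ edges and $\SNR\ge\Theta$, choose $H$ to minimize $e+v$. As before, $\SNR(H_{U,J})\le\SNR(H)M^{-|U|-|J|}$. Since $\emb(U,J)\le D^{|U|}$ and $\zeta\le2/\eps$,
\[
\Sigma(H)\le(1+D/M)^D(1+\zeta/M)^D\,\SNR(H)\le8\,\SNR(H).
\]
Now apply Lemma~\ref{lem:two}.
\end{proof}

\section{Low-degree hardness}\label{sec:hard}

All of our hardness results follow from one non-asymptotic bound.

\begin{theorem}\label{thm:general}
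Suppose that $W>0$ and that all edge probabilities are at most $p_{\max}<1$. Suppose also that every motif with at most $D$ edges satisfies $(1-p_{\max})^{-e(H)}\SNR(H)\le\theta^{r(H)}$, for some $\theta>0$. Then
\[
\Adv_{D,k}^2\le8(k+D)^{15}\,\theta .
\]
\end{theorem}

We first derive the consequences.

\begin{corollary}\label{cor:slack}
Fix $\eps\in(0,1)$, $d>1$ and $c_0,C_0>0$. There is $c>0$ such that the following holds for every $\eps$-admissible model and all $D,k\le n^c$. If every motif with at most $D$ edges satisfies
\[
\SNR(H)\le n^{-c_0r(H)}\qquad\text{or}\qquad\SNR(H)\le C_0^{r(H)}(1+c_0)^{-e(H)},
\]
then $\Adv_{D,k}\le n^{-c}$.
\end{corollary}

\begin{proof}
Choose $\eta\in(0,1)$ with $d^\eta\le(1+c_0)^{1-\eta}$. Take the geometric mean of~\eqref{eq:crude} and the second hypothesis, with weights $\eta$ and $1-\eta$. This shows that under either hypothesis $\SNR(H)\le n^{-c_1r(H)}$, for a constant $c_1>0$. Let $c=\min\{c_1,\eps\}/20$. Since $p_{\max}\le dn^{-\eps}$, we have $(1-p_{\max})^{-D}\le2$. Apply Theorem~\ref{thm:general} with $\theta=2n^{-c_1}$.
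\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} and Theorem~\ref{thm:dense}(2)]
By the definition of $d_*$, we have $\SNR(H)\le(d/d_*(D))^{e(H)}$ whenever $e(H)\le D$. So Theorem~\ref{thm:hard} follows from Corollary~\ref{cor:slack}. For Theorem~\ref{thm:dense}(2), let $\theta=2d/d_*(D)$. If $\theta\le1$, then $\theta^e\le\theta^r$ and Theorem~\ref{thm:general} applies. Otherwise the trivial bound $\Adv_{D,k}^2\le2$ suffices.
\end{proof}

The rest of the section proves Theorem~\ref{thm:general}.

\subsection{The certificate}

Fix $x,x'\in[q]^k$. Let $s$ be a uniform sign, and give the vertices $1,\dots,k$ the labels $x$ if $s=1$ and $x'$ if $s=-1$. In this section $\E$ refers to this mixture. For a set $\alpha$ of edges on $[n]$, write $Y^\alpha$, $W^\alpha$ and $K^\alpha$ for the products of $Y_{uv}$, $W(\sigma_u,\sigma_v)$ and $K(\sigma_u,\sigma_v)$ over $uv\in\alpha$. Define
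\[
t(\alpha)=\E W^\alpha,\qquad
\rho(\alpha)=\frac{\E[sW^\alpha]}{t(\alpha)}=\E[s\mid Y^\alpha=1],\qquad
w_\beta=\sum_{\alpha\subseteq\beta}(-1)^{|\beta\setminus\alpha|}\rho(\alpha).
\]
By M\"obius inversion, $\rho(\alpha)=\sum_{\beta\subseteq\alpha}w_\beta$. Let $\bar d=d/(1-p_{\max})$.

\begin{lemma}\label{lem:cert}
If $\deg f\le D$, then
\[
(\E_xf-\E_{x'}f)^2\le2\,(\E_xf^2+\E_{x'}f^2)\sum_{|\beta|\le D}(\bar d/n)^{|\beta|}\,t(\beta)\,w_\beta^2 .
\]
\end{lemma}

\begin{proof}
Let $p_{uv}=\frac dnW(\sigma_u,\sigma_v)$, and put
\[
\psi_\beta=\prod_{uv\in\beta}\frac{Y_{uv}-p_{uv}}{1-p_{uv}},\qquad h=\sum_{|\beta|\le D}w_\beta\psi_\beta .
\]
Given $s$ and $\sigma$, the product $\psi_\beta Y^\alpha$ has mean $\one\{\beta\subseteq\alpha\}\prod_{uv\in\alpha}p_{uv}$. So for $|\alpha|\le D$,
\[
\E[hY^\alpha]=\rho(\alpha)\,\E Y^\alpha=\E[sY^\alpha].
\]
Hence $\frac12(\E_xf-\E_{x'}f)=\E[sf]=\E[hf]$. Given $s$ and $\sigma$, the $\psi_\beta$ are orthogonal, with second moments $\prod_{uv\in\beta}p_{uv}/(1-p_{uv})$. Thus $\E h^2$ is at most the sum in the statement, and Cauchy--Schwarz finishes the proof.
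\end{proof}

\subsection{Bounding the coefficients}

Call a nonempty edge set $\beta$ \emph{relevant} if it is a rooted graph with roots $V(\beta)\cap[k]$. Its threads are those of its pieces.

\begin{lemma}\label{lem:vanish}
If $\beta$ is not relevant, then $w_\beta=0$.
\end{lemma}

\begin{proof}
We have $w_\emptyset=\E s=0$. A nonempty $\beta$ that is not relevant has a component disjoint from $[k]$, or a leaf outside $[k]$. Choose an edge of that component, or the edge at that leaf. For every $\alpha\subseteq\beta$, adding or removing this edge leaves $\rho(\alpha)$ unchanged. In the first case, the edges in the component contribute the same factor to the numerator and the denominator. In the second case, the edge integrates to $1$. The terms of $w_\beta$ therefore cancel in pairs.
\end{proof}

Write $\bar N(F)=\bar d^{\,e(F)}n^{-r(F)}$. By~\eqref{eq:mult}, every rooted graph with at most $D$ edges satisfies
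\begin{equation}\label{eq:hyp}
\bar N(F)\,\tau(F|z)^2\le\theta^{r(F)}\,t(F|z)\qquad\text{for all root labels }z .
\end{equation}

\begin{lemma}\label{lem:coef}
If $\beta$ is relevant, with at most $D$ edges and with $m$ threads, then
\[
\bar N(\beta)\,t(\beta)\,w_\beta^2\le m^{2m}\,\theta^{r(\beta)}.
\]
\end{lemma}

\begin{proof}
Expand $K^\beta=\sum_{\alpha\subseteq\beta}(-1)^{|\beta\setminus\alpha|}W^\alpha$ and substitute $\E[sW^\alpha]=\sum_{\gamma\subseteq\alpha}w_\gamma\,\E W^\alpha$. Exchanging the sums gives $\E[sK^\beta]=\sum_{\gamma\subseteq\beta}w_\gamma\E[W^\gamma K^{\beta\setminus\gamma}]$. Equivalently,
\begin{equation}\label{eq:rec}
t(\beta)\,w_\beta=\E[sK^\beta]-\sum_{\gamma\subsetneq\beta}w_\gamma\,\E[W^\gamma K^{\beta\setminus\gamma}].
\end{equation}
By Lemma~\ref{lem:vanish}, only relevant $\gamma$ contribute.

For such $\gamma$, let $F$ have edges $\beta\setminus\gamma$ and roots $V(\gamma)\cup[k]$. Every non-root of $F$ keeps all its edges from $\beta$, so $F$ is a rooted graph. Moreover $r(\beta)=r(\gamma)+r(F)$ and $\bar N(\beta)=\bar N(\gamma)\bar N(F)$. Condition on the labels of the roots of $F$, apply~\eqref{eq:hyp}, and then apply Cauchy--Schwarz:
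\[
\big|\E[W^\gamma K^{\beta\setminus\gamma}]\big|
\le\sqrt{\frac{\theta^{r(F)}}{\bar N(F)}}\ \E\Big[W^\gamma\sqrt{t(F|\sigma)}\Big]
\le\sqrt{\frac{\theta^{r(F)}\,t(\gamma)\,t(\beta)}{\bar N(F)}} .
\]
Here we used $\E[W^\gamma t(F|\sigma)]=t(\beta)$. In the same way, $|\E[sK^\beta]|\le\sqrt{\theta^{r(\beta)}t(\beta)/\bar N(\beta)}$.

Put $u_\beta=|w_\beta|\sqrt{\bar N(\beta)t(\beta)/\theta^{r(\beta)}}$. Substituting both bounds in~\eqref{eq:rec} gives
\[
u_\beta\le1+\sum_{\gamma\subsetneq\beta\text{ relevant}}u_\gamma .
\]
So $u_\beta$ is at most the number of strictly increasing chains of relevant sets that end at $\beta$. A relevant subset of $\beta$ is a union of threads of $\beta$. A chain is determined by the step at which each thread enters, so there are at most $m^m$ chains.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

A relevant $\beta$ with $m$ threads and $r(\beta)=r$ has $m-r$ non-root branch vertices, and $m\le\min\{3r,D\}$. It is specified by the two ends and the length of each thread, together with the names of its $v$ non-root vertices. There are at most $(k+D)^{2m}D^m$ choices of the former and $n^v$ choices of the latter. Since $(\bar d/n)^{|\beta|}=n^{-v}\bar N(\beta)$, Lemmas~\ref{lem:cert}--\ref{lem:coef} give
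\[
\Adv_{D,k}^2\le2\sum_{r\ge1}\theta^r\sum_{m\le3r}(k+D)^{5m}\le4\sum_{r\ge1}\big((k+D)^{15}\theta\big)^r .
\]
This proves the theorem when $(k+D)^{15}\theta\le1/2$. Otherwise the theorem follows from $\Adv_{D,k}^2\le2$.\qed

\section{The mixing-time threshold}\label{sec:mix}

In this section we prove Theorem~\ref{thm:mix}. Throughout, $\lambda=\lambda(P)$.

\subsection{Paths and the symmetric model -- Theorem~\ref{thm:mix}(1,3)}

\begin{proof}[Proof of Theorem~\ref{thm:mix}(1)]
A path of even length $\ell$, with both leaves labelled $x$, has $r=1$, $\tau=K_\ell(x,x)\ge0$ and $t=1+\tau$. The $\pi$-average of $K_\ell(x,x)$ is the sum of the $\ell$-th powers of the nontrivial eigenvalues, so some $x$ has $\tau\ge\lambda^\ell$. If $\ell<\tmix$, then some $x$ has $\tau>1$, because the positive semidefinite kernel $W_\ell$ attains its maximum on the diagonal. Since $\tau^2/(1+\tau)$ is increasing,
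\[
d_*(\ell)\le(2n)^{1/\ell}\lambda^{-2},\qquad\text{and}\qquad d_*(\ell)\le(2n)^{1/\ell}\quad\text{if }\ell<\tmix .
\]
Let $\ell_0$ be the largest even integer at most $A\log n$. If $\dpath=\lambda^{-2}$, use the first bound with $\ell=\ell_0$. Otherwise $\tmix\ge\log_dn$, and we use the second bound with $\ell=\min\{\ell_0,\tmix-2\}$. For large $A$, both cases give $d_*(A\log n)\le(1+\eps/3)\dpath$. Theorem~\ref{thm:alg} now applies with $\eps/3$ in place of $\eps$.
\end{proof}

By~\eqref{eq:basic}, for every $\kappa\in[1,2]$ we have
\begin{equation}\label{eq:interp}
\SNR(H)\le\eps^{-3r}N(H)\max_x\min\{|\tau|,\tau^2\}\le\eps^{-3r}N(H)\max_x|\tau(H|x)|^\kappa .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mix}(3)]
Here $K_\ell(x,y)=\lambda^\ell(q\one\{x=y\}-1)$. So $\tmix=\log q/\log(1/\lambda)+O(1)$, which gives the limit of $\dpath$.

Also $|K_\ell|\le2\lambda^\ell W^\circ$, where $W^\circ(x,y)=(1+q\one\{x=y\})/2$ has row means $1$ and entries at most $q$. The spanning forest argument of Lemma~\ref{lem:crude}, applied to threads, gives $|\tau|\le8^r\lambda^eq^r$. Take $\kappa=\min\{2,1/\chi\}$ in~\eqref{eq:interp}. Since $q^\kappa\le n$, we get $\SNR(H)\le(64\eps^{-3})^r(d\lambda^\kappa)^e$. Corollary~\ref{cor:slack} completes the proof.
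\end{proof}

\subsection{Optimality of paths -- Theorem~\ref{thm:mix}(2)}

The main step is the following estimate, which holds for every $q$.

\begin{proposition}\label{prop:mix}
Suppose that $W\ge\eps$, $d>1$ and $d\lambda^2\le1$. Let $T$ be an integer with $2T\ge\tmix$ and $n_0:=d^{2T}\ge1/\pi_{\min}$. Then every motif satisfies $\SNR(H)\le(Cq^4n_0/n)^{r(H)}$, where $C=C(\eps)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:mix}(2)]
We have $d\lambda^2\le1$. We also have $((1+\eps)d)^{\tmix}\le n$, so $d^{\tmix}\le n^{1-\Omega(1)}$. The least permitted $T$ therefore has $n_0\le n^{1-\Omega(1)}$. As $q=n^{o(1)}$, Proposition~\ref{prop:mix} and Corollary~\ref{cor:slack} give the result.
\end{proof}

To prove the proposition, define for integers $i\ge0$
\[
\Phi_x(i)=\|W_i(x,\cdot)\|_{L^2(\pi)}=W_{2i}(x,x)^{1/2}.
\]
By the spectral theorem, $\Phi_x$ is log-convex and nonincreasing. It satisfies $\Phi_x(0)=\pi(x)^{-1/2}$ and $1\le\Phi_x(T)\le\sqrt2$. We need three inequalities:
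\begin{align}
W_{i+j}(x,y)&\le\Phi_x(i)\Phi_y(j),\label{eq:cs}\\
|K_\ell(x,y)|&\le\lambda^{\ell-i-j}\Phi_x(i)\Phi_y(j)\qquad\text{if }i+j\le\ell,\label{eq:spec}\\
\pi(y)W_\ell(x,y)\Phi_y(i)&\le\Phi_x(\ell+i).\label{eq:harnack}
\end{align}
The first two follow from Cauchy--Schwarz, together with the norm of $P$ on centered functions. The third follows by taking norms in $W_{\ell+i}(x,\cdot)\ge P^\ell(x,y)W_i(y,\cdot)$.

Define two potentials on the integers $0\le a\le T$ by
\[
F_x(a)=\min_{0\le i\le a}d^{\,i-T}\Phi_x(i)^2,\qquad G_x(a)=\max_{0\le i\le a}d^{\,i-T}\Phi_x(i).
\]
The running minimum and the running maximum of a convex sequence are convex. So both potentials are log-convex on this range. Moreover,
\begin{equation}\label{eq:pot}
F_x(0)^{-2}=n_0\pi(x)^2,\qquad G_x(0)^{-2}=n_0\pi(x),\qquad F_x(T)\le2,\qquad1\le G_x(T)\le2 .
\end{equation}
For the last bound, note that the maximum defining $G_x(T)$ is attained at $i=0$ or $i=T$. Extend the potentials to $-T\le a<0$ by
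\[
F_x(a)=F_x(0)^2/F_x(-a),\qquad G_x(a)=G_x(0)^2/G_x(-a).
\]

\begin{lemma}\label{lem:thread}
Let $\ell\ge1$, and let $a,a'\in[-T,T]$ be integers.
\begin{enumerate}
\item If $a+a'\le\ell$, then $d^\ell K_\ell(x,y)^2/n_0\le\eps^{-2}F_x(a)F_y(a')$.
\item If $a+a'\ge\ell$, then $d^\ell W_\ell(x,y)/n_0\le G_x(a)G_y(a')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~1, if $a,a'\ge0$, apply~\eqref{eq:spec} at the two minimizers and use $d\lambda^2\le1$. At negative arguments $F$ is at least $F(0)$, so this also covers $a,a'<0$. It remains to treat $a\ge0$ and $a'=-h<0$. Let $i\le a$ attain $F_x(a)$. If $i\le\ell$, apply~\eqref{eq:spec} with $j=0$ and use $F_y(0)\le F_y(-h)$. Otherwise $0<i-\ell\le h$, so $F_y(h)\le d^{\,i-\ell-T}\Phi_y(i-\ell)^2$. Then~\eqref{eq:harnack} gives
\[
\frac{d^\ell W_\ell(x,y)^2}{n_0}\,F_y(h)\le\frac{d^{\,i-T}\Phi_x(i)^2}{n_0\pi(y)^2}=F_x(a)F_y(0)^2 ,
\]
and we finish with $|K_\ell|\le W_\ell/\eps$.

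For part~2, if $a,a'\ge0$, apply~\eqref{eq:cs} with $i\le a$, $j\le a'$ and $i+j=\ell$. Otherwise we may assume that $a'=-h<0$ and $\ell+h\le a$. Let $i\le h$ attain $G_y(h)$. By~\eqref{eq:harnack},
\[
\frac{d^\ell W_\ell(x,y)}{n_0}\,G_y(h)\le\frac{d^{\,\ell+i-T}\Phi_x(\ell+i)}{n_0\pi(y)}\le G_x(a)G_y(0)^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:vertex}
Let $j\ge2$, and let $\omega_1,\dots,\omega_j$ be nonnegative integers with sum $2T$. Then $\prod_iF_x(T-\omega_i)\le2^jF_x(0)^2$, and the same holds for $G_x$.
\end{lemma}

\begin{proof}
Put $\varphi(\omega)=\log F_x(T-\omega)$. This function is convex on $[0,T]$, and $\varphi(0)\le\log2$. So for $0<Z\le T$ and $0\le\omega\le Z$,
\[
\varphi(\omega)\le(\omega/Z)\,\varphi(Z)+\log2 .
\]
If all $\omega_i\le T$, sum this with $Z=T$. Otherwise, say $\omega_1>T$, and let $Z=2T-\omega_1$. Then $\varphi(\omega_1)=2\varphi(T)-\varphi(Z)$, while $\sum_{i\ge2}\varphi(\omega_i)\le\varphi(Z)+j\log2$. The last bound also holds when $Z=0$, because $j\ge2$. The proof for $G_x$ is identical.
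\end{proof}

We now choose the arguments of the potentials. Each branch vertex distributes $2T$ tokens among the thread ends at that vertex, and leaves have no tokens. An end that holds $\omega$ tokens gets the argument $T-\omega$. For a thread $\alpha$ of length $\ell_\alpha$, let $a_\alpha$ be the sum of the arguments at its two ends.

\begin{lemma}\label{lem:tokens}
There are a distribution of tokens and a set $\mathcal B$ of threads with the following properties. Threads in $\mathcal B$ have $a_\alpha\ge\ell_\alpha$, and the other threads have $a_\alpha\le\ell_\alpha$. Every branch vertex incident to $\mathcal B$ gives all its tokens to threads in $\mathcal B$.
\end{lemma}

\begin{proof}
Choose a distribution that minimizes $\sum_\alpha(a_\alpha-\ell_\alpha)^+$. Write $\alpha\to\alpha'$ if a branch vertex at an end of $\alpha$ gives a token to $\alpha'$. Let $\mathcal B$ consist of the threads with $a_\alpha>\ell_\alpha$ and all threads reachable from them.

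Only the first property needs proof. Suppose that some thread in $\mathcal B$ has $a_\alpha<\ell_\alpha$. Take a shortest chain $\alpha_0\to\dots\to\alpha_j=\alpha$ with $a_{\alpha_0}>\ell_{\alpha_0}$, and move one token from $\alpha_{i+1}$ to $\alpha_i$ for each $i$. This lowers $a_{\alpha_0}$ by one, raises $a_\alpha$ by one, and changes no other sum. That contradicts minimality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Fix the leaf labels. Take $\mathcal B$ from Lemma~\ref{lem:tokens}, and let $V_{\mathcal B}$ be the set of branch vertices incident to it. The quantity $\tau$ is a sum over the $q^b$ labellings of the branch vertices. Let $\sigma$ give the term of largest absolute value. Write $W_\alpha$ and $K_\alpha$ for the kernels of the thread $\alpha$ evaluated at this labelling. With $u$ ranging over branch vertices,
\[
|\tau|\le q^b\prod_u\pi(\sigma_u)\prod_\alpha|K_\alpha|,\qquad
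t\ge\eps^m\prod_{u\in V_{\mathcal B}}\pi(\sigma_u)\prod_{\alpha\in\mathcal B}W_\alpha .
\]
For the second bound, restrict the labels on $V_{\mathcal B}$ to agree with $\sigma$, and bound the other threads below by $\eps$. Now use $|K_\alpha|\le W_\alpha/\eps$ on $\mathcal B$, and $r=m-b$:
\begin{multline*}
N\frac{\tau^2}{t}\le\eps^{-3m}q^{2b}\Big(\frac{n_0}{n}\Big)^r
\Bigg[\prod_{u\in V_{\mathcal B}}n_0\pi(\sigma_u)\prod_{\alpha\in\mathcal B}\frac{d^{\ell_\alpha}W_\alpha}{n_0}\Bigg]\\
\times\Bigg[\prod_{u\notin V_{\mathcal B}}n_0\pi(\sigma_u)^2\prod_{\alpha\notin\mathcal B}\frac{d^{\ell_\alpha}K_\alpha^2}{n_0}\Bigg].
\end{multline*}

Apply Lemma~\ref{lem:thread}(2) to the threads in $\mathcal B$ and Lemma~\ref{lem:thread}(1) to the others. Group the resulting potentials by vertex, and use~\eqref{eq:pot}.
\begin{itemize}
\item A leaf contributes at most $2$.
\item At $u\notin V_{\mathcal B}$ all potentials are of type $F$. By Lemma~\ref{lem:vertex}, their product with $n_0\pi(\sigma_u)^2$ is at most $2^{\deg u}$.
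\item At $u\in V_{\mathcal B}$, an end of a thread outside $\mathcal B$ has no tokens. It contributes $F_{\sigma_u}(T)\le2G_{\sigma_u}(T)$. By Lemma~\ref{lem:vertex}, the product of all the potentials with $n_0\pi(\sigma_u)$ is at most $4^{\deg u}$.
\end{itemize}
So the product of the two brackets is at most $(16\eps^{-2})^m$. The proposition follows from~\eqref{eq:threads}.
\end{proof}

\section{The lowest threshold for a given second eigenvalue}\label{sec:env}

\subsection{A bound for all motifs -- Theorem~\ref{thm:env}(1)}

\begin{lemma}\label{lem:op}
If $\lambda(P)\le\lambda$ and $\pi_{\min}\ge1/Q$, then every motif satisfies $|\tau(H|x)|\le\lambda^{e}Q^{3r/2}$.
\end{lemma}

\begin{proof}
The symmetric matrix $\hat K(y,z)=\sqrt{\pi(y)\pi(z)}\,K(y,z)$ has norm at most $\lambda$. This settles the case of a single edge. In general,
\[
\tau(H|x)=\sum_\sigma\ \prod_{uv\in H}\hat K(\sigma_u,\sigma_v)\prod_{u\text{ leaf}}\pi(x_u)^{-1/2}\prod_{u\text{ non-leaf}}\pi(\sigma_u)^{1-\deg(u)/2}.
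\]
Order the vertices so that the leaves come first and every non-leaf has an earlier neighbor. Orient each edge forwards. The in-degrees of the non-leaves are at least $1$ and sum to $v+r$. A sink has in-degree at least $2$, so there are at most $r$ sinks.

Attach a copy of $\mathbb R^q$, with standard basis $(\mathbf e_y)$, to each edge. Read in the chosen order, the sum above is a composition of linear maps on tensor products of these spaces:
\begin{itemize}
\item A leaf supplies a vector of norm at most $Q^{1/2}$, and each edge applies $\hat K$.
\item A non-leaf $u$ with $i$ incoming and $j\ge1$ outgoing edges maps $\mathbf e_y^{\otimes i}$ to $\pi(y)^{1-\deg(u)/2}\mathbf e_y^{\otimes j}$, and the other basis vectors to $0$. Its norm is at most $Q^{\deg(u)/2-1}$.
\item A sink applies a functional of norm $\big(\sum_y\pi(y)^{2-\deg u}\big)^{1/2}\le Q^{\deg(u)/2-1/2}$.
\end{itemize}
Since $k/2+\sum_{u\text{ non-leaf}}(\deg(u)/2-1)=r$, the product of the norms is at most $\lambda^eQ^{r+r/2}$.
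\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}(1)]
Let $Q=n^\chi$ and $\kappa=\kappa(\chi)$. If $\chi\le2/3$, then $\kappa\in[1,2]$ and $Q^{3\kappa/2}\le n$. So~\eqref{eq:interp} and Lemma~\ref{lem:op} give $\SNR(H)\le\eps^{-3r}(d\lambda^\kappa)^e$.

If $\chi>2/3$, then $\kappa<1$ and $Q^{1+\kappa/2}=n$. By~\eqref{eq:basic} we have $|\tau|\le\eps^{-3r}Q^r$. Its weighted geometric mean with Lemma~\ref{lem:op} gives
\[
|\tau|\le\eps^{-3r}\lambda^{\kappa e}Q^{(1+\kappa/2)r}.
\]
Using~\eqref{eq:interp} with exponent $1$, we get $\SNR(H)\le\eps^{-6r}(d\lambda^\kappa)^e$. In both cases Corollary~\ref{cor:slack} applies.
\end{proof}

\subsection{Models in which paths are not optimal -- Theorem~\ref{thm:env}(2)}

For $\chi\le1/3$ the symmetric model suffices, by Theorem~\ref{thm:mix}. For $\chi>1/3$ we build two copies of an expanding sequence of layers. Only one copy ends in communities that have extra internal edges. Short cycles then serve as noisy markers of that copy, and a long path carries this information back to the first layer.

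\begin{proof}[Proof of Theorem~\ref{thm:env}(2) for $\chi>1/3$]
Let $\Delta=\lceil4/\lambda^2\rceil$. The label set is the disjoint union of layers $L_i^\pm$ of size $\Delta^i$, for $0\le i\le j$. Here $j$ is the largest integer for which $q\le n^\chi$. Thus $\Delta^j\asymp q\asymp n^\chi$. Let $\pi$ be uniform, and define a symmetric matrix $M$ as follows.
\begin{itemize}
\item Between $L_i^\pm$ and $L_{i+1}^\pm$ with the same sign, all entries equal $1/(2\Delta^{i+1})$.
\item On $L_j^+\times L_j^+$ it is $\lambda/2$ times the identity.
\item On $L_j^-\times L_j^-$ all entries equal $\lambda/(2\Delta^j)$.
\end{itemize}
The other entries are $0$. The vector $\mathbf u=\one-M\one$ has entries in $[3/8,1]$. Set
\[
P=M+\frac{\mathbf u\mathbf u^\top}{\one^\top\mathbf u}.
\]
This matrix is symmetric and stochastic, and $W=qP\ge1/8$. Each block of $M$ between consecutive layers has norm $1/(2\sqrt\Delta)$. So $\|M\|\le\Delta^{-1/2}+\lambda/2\le\lambda$, and interlacing gives $\lambda(P)\le\lambda$.

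Let $\Pi$ be the orthogonal projection onto the centered vectors supported on $L_j^+$. The matrix $P_0=P-\frac\lambda2\Pi$ is constant on each pair of layers, and is invariant under exchanging the signs. In particular $P_0\Pi=\Pi P_0=0$. So for $\ell\ge1$,
\[
\varphi(y):=K_\ell(y,y)=qP_0^\ell(y,y)-1+q(\lambda/2)^\ell(1-\Delta^{-j})\,\one\{y\in L_j^+\}.
\]

Let $H$ be a cycle of length $\ell\ge3$ with a pendant path of length $j$. It has one leaf and $r(H)=1$. Its signed mean is $\tau(H|x)=(P^j\varphi)(x)-\E_\pi\varphi$. Write $L_0^\pm=\{x^\pm\}$. The function $\varphi$ is constant on layers, so $P$ acts on it as $P_0$ does. Its sign-symmetric part cancels in the difference
\[
\tau(H|x^+)-\tau(H|x^-)=q(\lambda/2)^\ell(1-\Delta^{-j})\,\big(P_0^j(\one_{L_j^+}-\one_{L_j^-})\big)(x^+).
\]
On layer-constant functions that are odd under exchanging the signs, $P_0$ acts as $M$. Reaching layer $j$ in $j$ steps of $M$ requires moving outwards at every step. So the last factor equals $2^{-j}$, and one of $x^\pm$ has $|\tau|\ge\frac14q\lambda^\ell2^{-j-\ell}$.

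Suppose that $\ell\le2j$. Then $q\lambda^\ell\ge1$, so $t\le\max_yW_\ell(y,y)\le1+q\lambda^\ell\le2q\lambda^\ell$. Hence
\[
d_*(j+\ell)\le4\left(\frac{32\,n}{q\lambda^\ell}\right)^{1/(j+\ell)} .
\]
For $\ell=2j$ the right side is at most $(4+o(1))\Delta^{1/(3\chi)}$. For $\ell=3$ it is $(4+o(1))\Delta^{(1-\chi)/\chi}$. Since $\Delta\le5/\lambda^2$ and $\kappa(\chi)\le2$,
\[
d_*(3j)\le(4+o(1))\,\Delta^{\kappa(\chi)/2}\le(20+o(1))\,\lambda^{-\kappa(\chi)} .
\]
As $3j=O(\log n)$, Theorem~\ref{thm:alg} completes the proof.
\end{proof}

In these models $\max W_\ell\le1+q\lambda^\ell$, so $\dpath\ge(1-o(1))\lambda^{-\min\{2,1/\chi\}}$. For small $\lambda$ this is much larger than $21\lambda^{-\kappa(\chi)}$. The restriction on $q$ in Theorem~\ref{thm:mix}(2) therefore cannot simply be dropped.

\end{document}
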